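# Exact Data-Driven Controllability and Observability Tests for Descriptor Systems: A Complexity Threshold Between Index Three and Index Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing input-output rank tests for the controllability and observability of descriptor systems assume that the slow dimension, the fast dimension and the nilpotency index are known, and they are only sufficient. This paper determines exactly what a finite record certifies under the same prior knowledge. We consider regular discrete-time systems and noise-free records that contain the future inputs on which the recorded outputs depend. No excitation condition is imposed. We give necessary and sufficient conditions for certifying R-controllability, C-controllability, R-observability and C-observability. For rational data, these conditions can be checked in deterministic polynomial time when the index is at most two, and in randomized polynomial time, through a Pfaffian, when it is three. For every fixed index of four or more, with the numbers of inputs and outputs allowed to grow, all four certification problems are coNP-hard.

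## 1. Introduction

Descriptor systems describe dynamics subject to algebraic constraints. A regular descriptor system splits into a slow subsystem of dimension $q$ and a fast subsystem of dimension $r$. In discrete time, the fast subsystem anticipates the input by up to $s-1$ steps, where $s$ is the nilpotency index. R-controllability and R-observability concern the slow subsystem, while C-controllability and C-observability concern both [2].

Several works test such properties from data. For standard systems, van Waarde et al. [3] characterize when input-state data certify controllability, and Mishra et al. [4] treat persistently exciting input-output data. Camlibel and Rapisarda [5] compute the least order of a causal system that explains an arbitrary finite record. For descriptor systems, He et al. [6] use designed experiments with state measurements, and Schmitz et al. [7] prove a fundamental lemma. The closest work is that of Zhang et al. [1], who assume that $(q,r,s)$ is known and derive sufficient input-output rank conditions for the four properties. They leave the conservatism of their R-controllability test open. On the negative side, certifying controllability from input-state data is NP-hard under general affine constraints on the system matrices [8].

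The prior knowledge in [1] raises a question that has no counterpart for causal systems. On a finite record, the same output can be attributed either to the initial slow state or to an anticipated input. Slow and fast states can therefore be traded against each other. *Given $(q,r,s)$, can one decide exactly, and efficiently, whether every system consistent with the record is controllable or observable?*

We first reduce the four questions to this trade-off (Theorem 1). For index two, the trade-off has a closed form (Theorem 2). For index three, it is encoded by a Pfaffian (Theorem 3). This gives deterministic and randomized polynomial-time tests, respectively (Theorem 4). For each fixed $s\ge4$, it is NP-hard to distinguish records that certify all four properties from records that certify none (Theorem 5). Unless $\mathrm{NP}=\mathrm{RP}$, three is thus the largest index that admits randomized polynomial-time tests in general. In contrast with [8], the prior knowledge consists of only three integers.

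We use several established ideas: realization at infinity [9], minimal polynomial bases [10], and Lovász's Pfaffian method for linear matroid parity [11], with marker variables as in [12]. The detection of uncontrollable modes through exponential signals underlies the test in [3] and is explicit in [13].

*Notation:* $\sigma$ is the forward shift and $\operatorname{rk}$ is the rank. A *filtration* is an increasing chain of subspaces $\mathcal V_d$ that exhausts a finite-dimensional space. The *level* of a vector is the least $d$ for which it lies in $\mathcal V_d$. A basis is *adapted* if each $\mathcal V_d$ is spanned by basis vectors. We use two standard forms of the Bruhat decomposition. Any two filtrations of a space have a common adapted basis, and any linear map between filtered spaces is a partial permutation matrix in suitable adapted bases.

## 2. Preliminaries

Consider a real regular descriptor system
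$$Ex(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t),\tag{1}$$
with $m\ge 1$ inputs, $p\ge 1$ outputs and singular $E$. Its quasi-Weierstraß form is
$$x_1(t+1)=A_1x_1(t)+B_1u(t),\qquad Nx_2(t+1)=x_2(t)+B_2u(t),$$
with $y=C_1x_1+C_2x_2+Du$. Here $x_1\in\mathbb R^q$, $x_2\in\mathbb R^r$, and $N$ is nilpotent of index $s$, so $1\le s\le r$.

The system is R-controllable if and only if $(A_1,B_1)$ is controllable. It is C-controllable if and only if $(N,B_2)$ is controllable as well. R- and C-observability are dual [2].

As in [1], data are restrictions of trajectories defined for all $t\ge0$. Eliminating $x_2$ gives
$$x_1(t+1)=A_1x_1(t)+B_1u(t),\qquad y(t)=C_1x_1(t)+M_0u(t)+M(\sigma)u(t),\tag{2}$$
where $M_0=D-C_2B_2$ and
$$M(z)=\sum_{j=1}^{s-1}M_jz^j,\qquad M_j=-C_2N^jB_2\quad(j\ge1).\tag{3}$$
We call $M$ the *noncausal part*. A *record* is a pair
$$\mathcal D=(u_{[0,T+s-2]},\,y_{[0,T-1]}),\qquad T\ge1.$$
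It contains every input on which its outputs depend, as in the fundamental lemmas of [1, 7]. The integers $(q,r,s)$ are known, and all five matrices in (1) are unknown.

**Definition 1 (cf. [3]).** Let $\Sigma(\mathcal D)$ be the set of systems (1) with parameters $(q,r,s)$ that can generate $\mathcal D$. The record *certifies* a property if every member of $\Sigma(\mathcal D)$ has it.

We assume throughout that $\Sigma(\mathcal D)\neq\emptyset$.

### 2.1. The fast subsystem

Let $\mathsf R=\mathbb R[\zeta]/(\zeta^{s-1})$ and $\hat M(\zeta)=\zeta^{s-1}M(1/\zeta)$. Write the nonzero entries of the Smith form of $\hat M$ over $\mathsf R$ as $\zeta^{s-1-\mu_i}$, where $s-1\ge\mu_1\ge\mu_2\ge\dots\ge1$. Put
$$\rho(M)=\sum_i(\mu_i+1),$$
and call $M$ *admissible* if
$$s+\sum_{i\ge2}(\mu_i+1)\le r.\tag{4}$$
Admissibility implies $\rho(M)\le r$. The next lemma adapts classical realization theory [9] to a prescribed dimension and index.

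**Lemma 1.** *The least dimension of a nilpotent realization (3) of $M$ is $\rho(M)$. A realization of dimension $r$ and index $s$ exists if and only if $M$ is admissible. For admissible $M$:*

*(a) if $\rho(M)=r$, every such realization is controllable and observable;*

*(b) if $\rho(M)<r$, some such realization is uncontrollable and some is unobservable.*

**Proof:** Take any nilpotent realization, for instance a shift register, and let $\bar N$ be the state matrix of its controllable and observable part. For $j\ge1$, $\operatorname{rk}\bar N^j$ is the rank of the block Hankel matrix $[M_{j+i+i'}]_{i,i'\ge0}$. This matrix vanishes for $j\ge s$. For $j<s$, after reordering blocks, it represents multiplication by $\hat M$ modulo $\zeta^{s-j}$. Hence
$$\operatorname{rk}\bar N^j=\sum_i\max\{\mu_i+1-j,0\}.$$
Thus $\bar N$ has Jordan blocks of sizes $\mu_i+1$, and possibly further blocks of size one. The latter do not affect (3) and can be deleted. This proves the first claim and (a).

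The $i$-th largest Jordan block cannot grow on passing to an invariant subspace or a quotient, so (4) is necessary. Conversely, if (4) holds, choose $N$ of dimension $r$ with blocks of sizes $s,\mu_2+1,\mu_3+1,\dots$, completed by blocks of size one. The realization of dimension $\rho(M)$ can be placed on an invariant subspace of $N$, or on a quotient. If $\rho(M)<r$, the first choice is uncontrollable and the second is unobservable. $\square$

### 2.2. Models and relations

A *model of order $h$* is a system (2) with $x_1\in\mathbb R^h$ that reproduces $\mathcal D$ from some initial state. Its order can always be increased by adding decoupled states.

For $\lambda\in\mathbb C$, let $e_\lambda(t)=(\operatorname{Re}\lambda^t,\operatorname{Im}\lambda^t)^\top$, with $0^0=1$. A *$\lambda$-model* may also use $e_\lambda(t)$ as an input in both equations of (2).

A *relation of degree $d$* is a pair of polynomial rows
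$$a(z)=\sum_{j=0}^{d}a_jz^{d-j},\qquad c(z)=\sum_{j=0}^{d+s-1}c_jz^{d+s-1-j}$$
such that
$$a(\sigma)y(t)=c(\sigma)u(t),\qquad 0\le t\le T-1-d.\tag{5}$$
These relations form the left kernel of a Hankel matrix of the data. A *$\lambda$-relation* may have an additional term $\theta e_\lambda(t)$, with $\theta$ a constant row. We call $a_0$ the *leading vector*, and put $\hat a=\sum_j a_j\zeta^j$ and $\hat c=\sum_j c_j\zeta^j$.

A *frame* consists of $p$ relations with linearly independent leading vectors. Its degree is the sum of their degrees. Bold letters denote the stacked rows of a frame. The *noncausal part of a frame* is the unique $M$ with $\hat{\mathbf a}\hat M=\hat{\mathbf c}$ over $\mathsf R$. In particular, $\hat M$ and $\hat{\mathbf c}$ have the same Smith form.

**Lemma 2.** *A model of order at most $h$ with noncausal part $M$ exists if and only if a frame of degree at most $h$ with noncausal part $M$ exists. The same holds for $\lambda$-models and frames of $\lambda$-relations.*

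**Proof:** Put $\tilde y=y-M(\sigma)u$ on $[0,T-1]$. The identity $\hat a\hat M=\hat c$ over $\mathsf R$ says that $b=c-aM$ has degree at most $d$, and then (5) reads $a(\sigma)\tilde y=b(\sigma)u$. It remains to recall the usual passage between causal state models and difference equations.

Given a model, scan the rows of $C_1,C_1A_1,\dots$ in order. Let $d_i$ be the first exponent for which row $i$ of $C_1A_1^{d_i}$ depends on the preceding rows. Then $\sum_i d_i\le h$. Eliminating the state gives equations of degrees $d_i$ whose leading vectors form a unit triangular matrix.

Conversely, given a frame, extend $(u,\tilde y)$ to an infinite solution of its equations. This can be done one step at a time, because the leading vectors are independent. For an equation of degree $d$, write $b=\sum_lb_lz^{d-l}$ and define
$$\xi_j(t)=\sum_{l=0}^{j-1}(a_l\tilde y-b_lu)(t+j-1-l),\qquad 1\le j\le d+1.$$
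Then $\xi_{d+1}=0$, $\xi_1=a_0\tilde y-b_0u$, and
$$\xi_j(t+1)=\xi_{j+1}(t)-a_j\tilde y(t)+b_ju(t),\qquad 1\le j\le d.$$
Solving the $p$ identities $\xi_1=a_0\tilde y-b_0u$ for $\tilde y$ gives a model whose order is the degree of the frame.

For $\lambda$-models, apply the same argument with the causal input $(u,e_\lambda)$. Every shift of $e_\lambda$ is a constant linear function of $e_\lambda$. $\square$

Two observations will be used repeatedly. First, (5) is empty for $d\ge T$. A larger degree can therefore be lowered to $T$ without changing $a_0,c_0,\dots,c_{s-2}$, and we may restrict attention to $d\le T$.

Second, frames can be *recombined*. Multiplying a relation by $z$ raises its degree by one and preserves $\hat a$ and $\hat c$. Filter $\mathbb R^{1\times p}$ by giving the $i$-th unit vector the degree of the $i$-th relation as its level. A row $\eta$ of level $d$ then yields a relation of degree $d$ with data $(\eta\hat{\mathbf a},\eta\hat{\mathbf c})$. Every adapted basis yields a frame with the same degree and noncausal part.

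## 3. Exact Data-driven Controllability and Observability Tests

The tests for C-controllability and C-observability in [1, Theorems 2 and 4] require data matrices of depth $L$ to have rank $mL+q+r$. For singular $E$, this rank is never attained, so a different criterion is needed.

**Proposition 1.** *The length-$L$ input-output windows of (1) lie in a subspace of dimension at most $mL+q+\operatorname{rk}N<mL+q+r$.*

**Proof:** Since $x_2(t)=Nx_2(t+1)-B_2u(t)$, the window starting at $t$ is a fixed linear function of $x_1(t)$, $u_{[t,t+L-1]}$ and $Nx_2(t+L)$. $\square$

Define the following integers from the record and $(r,s)$:

- $q^*$ is the least order of a model with admissible $M$;
- $q^\circ$ is the least order of a model with admissible $M$ and $\rho(M)<r$;
- $q_\lambda$ is the least order of a $\lambda$-model with admissible $M$.

Note that $q_\lambda\le q^*\le q$. Let $\nu_\lambda=1$ for real $\lambda$ and $\nu_\lambda=2$ otherwise.

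**Theorem 1.** *The record certifies*

*(i) R-observability if and only if $q^*=q$;*

*(ii) R-controllability if and only if $q_\lambda>q-\nu_\lambda$ for all $\lambda\in\mathbb C$;*

*(iii) C-observability if and only if the condition in (i) holds and $q^\circ>q$;*

*(iv) C-controllability if and only if the condition in (ii) holds and $q^\circ>q$.*

**Proof:** Up to equivalence, a member of $\Sigma(\mathcal D)$ is a model of order $q$ with admissible $M$, together with any realization of $M$ of dimension $r$ and index $s$. The feedthrough is $D=M_0+C_2B_2$.

(i) An unobservable model can be reduced by factoring out its unobservable subspace. Conversely, padding a model of order less than $q$ gives an unobservable model of order $q$.

(ii) Suppose $\eta A_1=\lambda\eta$ and $\eta B_1=0$ with $\eta\ne0$. The real and imaginary parts of $\eta x_1(t)=\lambda^t\eta x_1(0)$ supply $\nu_\lambda$ independent state coordinates that are linear functions of $e_\lambda(t)$. The remaining coordinates form a $\lambda$-model of order $q-\nu_\lambda$. Conversely, append to such a $\lambda$-model the $\nu_\lambda$ autonomous states that generate $e_\lambda$. The result is an uncontrollable model of order $q$.

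(iii), (iv) By Lemma 1, all consistent fast subsystems are observable if and only if every model of order $q$ with admissible $M$ has $\rho(M)=r$. This means $q^\circ>q$. The same holds for controllability. $\square$

Say that the record *starts at rest* if $T\ge q$, $u_{[0,q+s-2]}=0$ and $y_{[0,q-1]}=0$.

**Corollary 1.** *A record that certifies any of the four properties certifies R-observability. A record that starts at rest certifies R-controllability if and only if it certifies R-observability, and likewise for the two C-properties.*

**Proof:** Taking $\lambda=0$ in (ii) gives $q^*\ge q_0>q-1$, which proves the first claim. Now let the record start at rest, with $q^*=q$. Every model of order $q$ with admissible $M$ is observable, so $x_1(0)=0$. Its state therefore stays in the reachable subspace, which has dimension $q$ by minimality. The claim for the C-properties follows from (iii) and (iv). $\square$

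## 4. Computing the Tests up to Index Three

Let $\mathcal L_d$ be the space of leading vectors of relations of degree $d$. These spaces form a filtration of $\mathbb R^{1\times p}$. At most $\dim\mathcal L_d$ members of a frame have degree at most $d$, and an adapted basis attains all these bounds at once. By Lemma 2, the least order of a model with unrestricted $M$ is therefore
$$\sum_{d=0}^{T-1}(p-\dim\mathcal L_d).\tag{6}$$
For $s=1$, this is the formula of [5, Theorem 8].

If $s=1$ or $r>s\min\{m,p\}$, then every $M$ is admissible and has $\rho(M)<r$. In these cases (6) gives $q^*=q^\circ$, and with $\lambda$-relations it gives $q_\lambda$. The difficulty arises only when the fast dimension is a binding constraint.

### 4.1. Index two

Let $s=2$, and let $\mathcal L_d^0\subseteq\mathcal L_d$ consist of the leading vectors of relations with $c_0=0$. Choose a basis adapted to both filtrations, and let $\delta_i\le\delta_i^0$ be the two levels of its $i$-th vector. These pairs are determined by ranks of data matrices, since
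$$\#\{i:\delta_i\le d,\ \delta_i^0\le d'\}=\dim(\mathcal L_d\cap\mathcal L_{d'}^0).$$
Arrange the differences $\delta_i^0-\delta_i$ as $\beta_1\ge\dots\ge\beta_p$, and put $\beta_i=0$ for $i>p$.

**Theorem 2.** *Let $s=2$. The least order of a model with $\operatorname{rk}M_1\le k$ is*
$$Q(k)=\sum_{i=1}^p\delta_i^0-\sum_{i=1}^k\beta_i.$$
*Hence $q^*=Q(\lfloor r/2\rfloor)$ and $q^\circ=Q(\lfloor(r-1)/2\rfloor)$. The formula for $q^*$, applied to $\lambda$-relations, gives $q_\lambda$. In particular, the record certifies C-observability if and only if $r$ is even, $q=Q(r/2)$ and $\beta_{r/2}>0$.*

**Proof:** For the $\min\{k,p\}$ basis vectors with the largest differences, choose relations of degree $\delta_i$. For the others, choose relations of degree $\delta_i^0$ with $c_0=0$. The resulting frame has degree $Q(k)$, and $\operatorname{rk}M_1=\operatorname{rk}\mathbf c_0\le k$.

Conversely, take a frame with $\operatorname{rk}\mathbf c_0\le k$. Recombine it using an adapted basis that contains a basis of the left kernel of $\mathbf c_0$. Now at most $k$ relations have $c_0\ne0$. Express the leading vectors in the common adapted basis of $\mathcal L_d$ and $\mathcal L_d^0$. A nonzero term of the determinant matches each relation with a distinct basis vector $i$ in the support of its leading vector. That relation has degree at least $\delta_i$, and at least $\delta_i^0$ if its $c_0$ vanishes. The frame therefore has degree at least $Q(k)$.

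Finally, $\rho(M)=2\operatorname{rk}M_1$, and admissibility means $\rho(M)\le r$. Lemma 2 and Theorem 1 complete the proof. $\square$

### 4.2. Index three

Let $s=3$. We may assume that $p$ is even, by appending a zero output if necessary. This changes none of $q^*,q^\circ,q_\lambda$: by Lemma 1, deleting an output preserves admissibility and does not increase $\rho$.

We attach *labels* to relations in the following ways.

| Object | Linear conditions | Labels |
|---|---|---|
| single relation | none | $3$ |
| single relation | $c_0=0$ | $2$ |
| single relation | $c_0=c_1=0$ | $0$ |
| linked pair $(a,c),(a',c')$ | $c_0=0,\ c_1=c_0'$ | $0$ and $3$, respectively |

A *type* $\tau$ specifies two degrees $d,d'\in[0,T]$, and either two labelled singles or one linked pair. There are $O(T^2)$ types. The pairs of leading vectors $(a_0,a_0')$ of type $\tau$ form a linear space $\mathcal P_\tau$. Give $\tau$ the monomial $X^{d+d'}Y^iZ^j$, where $i$ and $j$ count its labels $3$ and $2$.

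For each type, take $p/2$ generic elements $(g_e,g_e')$ of $\mathcal P_\tau$. Each is a combination of a spanning set with its own indeterminate coefficients. Let $\mathfrak m_e$ be the monomial of the type of $e$, and form the skew-symmetric $p\times p$ matrix
$$\Omega=\sum_e\mathfrak m_e\left(g_e^\top g_e'-g_e'^\top g_e\right).$$

**Theorem 3.** *Let $s=3$. Then $q^\circ$ is the least $h$ such that some monomial $X^hY^iZ^j$ with $3i+2j<r$ has a nonzero coefficient in $\operatorname{Pf}\Omega$. The integer $q^*$ is obtained by also allowing $3i+2j=r$ with $i\ge1$. The rule for $q^*$, applied to $\lambda$-relations, gives $q_\lambda$.*

**Proof:** *Step 1: monomials correspond to labelled frames.* Expanding the $(p/2)$-th exterior power of $\sum_e\mathfrak m_e\,g_e\wedge g_e'$ gives Lovász's identity
$$\operatorname{Pf}\Omega=\sum_{|S|=p/2}\det\begin{bmatrix}g_e\\g_e'\end{bmatrix}_{e\in S}\ \prod_{e\in S}\mathfrak m_e.$$
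The determinant indexed by $S$ is homogeneous of degree two in the indeterminates of each $e\in S$ and involves no others. Different terms therefore cannot cancel. Thus $X^hY^iZ^j$ occurs if and only if some frame of degree $h$ splits into typed pairs with $i$ labels $3$ and $j$ labels $2$ in total.

*Step 2: labels bound the fast dimension.* For any frame, let $k_3$ and $k_2$ count the entries $1$ and $\zeta$ in the Smith form of $\mathbf c_0+\zeta\mathbf c_1$ over $\mathsf R$. Then $\rho=3k_3+2k_2$. By (4), the noncausal part is admissible exactly when $\rho<r$, or when $\rho=r$ and $k_3\ge1$. Put
$$K=\{\eta:\eta\mathbf c_0=0\},\qquad K_0=\{\eta\in K:\eta\mathbf c_1\in\text{row space of }\mathbf c_0\}.$$
The space $K_0$ consists of the constant terms of left kernel vectors over $\mathsf R$. The Smith form therefore gives
$$\dim K=p-k_3,\qquad\dim K_0=p-k_3-k_2.$$
In a labelled frame, relations with label $0$ give unit vectors in $K_0$, and those with label $2$ give unit vectors in $K$. Hence $k_3\le i$ and $k_3+k_2\le i+j$, so
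$$\rho=k_3+2(k_3+k_2)\le3i+2j.$$
Equality forces $k_3=i$. By Lemma 2, each monomial allowed in the theorem yields a model of the required kind.

*Step 3: every frame can be labelled without loss.* Start from any frame and its degree filtration of $\mathbb R^{1\times p}$. Give $K_0$, $K/K_0$ and $\mathbb R^{1\times p}/K$ the induced filtrations. Define
$$\phi:K_0\to\mathbb R^{1\times p}/K,\qquad \eta\mathbf c_1=\phi(\eta)\mathbf c_0.$$
Choose adapted bases in which $\phi$ is a partial permutation matrix, and any adapted basis of $K/K_0$. Lift each basis vector of a quotient to a vector of the same level, taking the lifts from $K/K_0$ inside $K$. At every level, the dimensions of the three induced filtrations add up to that of the original one. The resulting basis of $\mathbb R^{1\times p}$ is therefore adapted. Recombine the frame with it.

A basis vector $\eta\in K_0$ gives a single with label $0$ if $\phi(\eta)=0$. Otherwise it forms a linked pair with the lift of $\phi(\eta)$, and these pairs are disjoint. Give label $2$ to the lifts from $K/K_0$ and label $3$ to the remaining relations. Since $p$ is even, the singles can be paired arbitrarily. The new frame has the original degree, with $i=k_3$ and $j=k_2$. Step 1 and Lemma 2 give the reverse inequalities.

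The argument applies unchanged to $\lambda$-relations. $\square$

### 4.3. Running time

**Theorem 4.** *Let the record have rational entries, and consider any of the four certification problems.*

*(a) If $s\le2$, or if $r>s\min\{m,p\}$, the problem is decidable in deterministic polynomial time.*

*(b) If $s=3$, there is a randomized polynomial-time algorithm that accepts every certifying record and rejects every other record with probability at least $1/2$.*

**Proof:** We first treat $q^*$ and $q^\circ$. In case (a), formula (6) and Theorem 2 require only rank computations. In case (b), replace the indeterminate coefficients in $\Omega$ by independent uniform elements of $\{1,\dots,2p\}$. Compute the Pfaffian as a polynomial in $X,Y,Z$ by elimination and interpolation. Its degree in each variable is at most $pT$. A zero coefficient remains zero. A nonzero coefficient has degree $p$ in the substituted indeterminates, so it survives with probability at least $1/2$ by the Schwartz–Zippel lemma [14]. Reject if a surviving monomial witnesses a violation of the relevant condition in Theorem 1.

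It remains to treat all $\lambda=\lambda_1+\mathrm i\lambda_2$. We use the following result [15, Chapter 13]. For a fixed number of real variables, the realizable sign patterns of a finite family of rational polynomials can be listed in time polynomial in their number, degrees and coefficient lengths.

For $\lambda$-relations, each of the spaces $\mathcal L_d$, $\mathcal L_d\cap\mathcal L_{d'}^0$ and $\mathcal P_\tau$ is a coordinate projection of the left kernel of a matrix of polynomial size. The entries of these matrices lie in $\mathbb Q[\lambda_1,\lambda_2]$ and have degree less than $T$. The dimension of such a projection is the difference of two kernel dimensions of the same kind.

For each of the polynomially many matrices $H$ involved, compute $\det(\omega I-HH^\top)$ by interpolation. List the joint sign patterns of $\lambda_2$ and all the coefficients of these characteristic polynomials. On each pattern, $\nu_\lambda$ and all kernel dimensions are constant and known. In case (a), they determine $q_\lambda$, which finishes the proof.

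In case (b), fix a pattern and write $\det(\omega I-HH^\top)=\omega^jf(\omega)$, with $f(0)\ne0$ on that pattern. The polynomial matrix $f(HH^\top)$ is there a nonzero multiple of the orthogonal projector onto the left kernel of $H$. Its rows thus provide spanning sets for the spaces $\mathcal P_\tau$ throughout the pattern. Build $\Omega$ from them and substitute random integers as before. The coefficients of the Pfaffian are now polynomials in $\lambda_1,\lambda_2$ of polynomial size.

A further sign computation decides whether a coefficient witnessing $q_\lambda\le q-\nu_\lambda$ is nonzero somewhere on the pattern. If so, reject. By Theorem 3, this rejection is always correct. If a violating $\lambda$ exists, the Schwartz–Zippel bound at that fixed $\lambda$ gives rejection with probability at least $1/2$. $\square$

## 5. Hardness from Index Four

In Section 4, relations are chosen singly at index two and in pairs at index three. From index four on, the bound on the fast dimension can force them to be chosen in triples.

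An instance of three-dimensional matching consists of three sets of equal size and a family of triples, each containing one element of every set. Deciding whether some subfamily covers every element exactly once is NP-complete [16]. Such a subfamily is called a perfect matching.

**Theorem 5.** *Fix $s\ge4$. From an instance of three-dimensional matching one can construct, in polynomial time, integers $m,p,q,r$ and a record $\mathcal D$ with entries in $\{0,\pm1\}$ and $\Sigma(\mathcal D)\ne\emptyset$, such that:*

*(a) if the instance has no perfect matching, $\mathcal D$ certifies all four properties;*

*(b) if it has a perfect matching, $\mathcal D$ certifies none of them.*

*In particular, each of the four certification problems is coNP-hard.*

The proof is given in the appendix.

**Remark 1.** Theorem 5 remains true if the last $s-1$ inputs are discarded, so that inputs and outputs occupy the same window, as in [1, Theorems 1–4]. Indeed, its proof works for both record lengths $T$ and $T-s+1$. The set of systems consistent with the common-window data lies between the two corresponding sets $\Sigma(\mathcal D)$.

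## 6. Applications

### 6.1. Case 1: Index-one networks

If $s=1$, then $M=0$ and $q^\circ=q^*\le q$. No record, however long, certifies C-controllability or C-observability, because the unknown feedthrough absorbs the whole fast subsystem. The R-properties are decided by (6) and Theorem 1.

This applies to the linearized power network of [1, Section 6.1], with positive line susceptances. Its algebraic block is, up to a scalar, a proper principal submatrix of the Laplacian of a connected graph. That block is nonsingular, so the index is one.

### 6.2. Case 2: Certification without identification

Let $m=p=1$ and $(q,r,s)=(1,2,2)$, and take
$$u_{[0,4]}=(0,0,1,0,0),\qquad y_{[0,3]}=(0,1,0,1).$$
The sample $y(3)$ excludes a relation of degree zero with $a_0\ne0$, while $y(t+1)=u(t+2)+u(t)$ holds on the record. Thus $\delta_1=1$. The sample $y(1)$ excludes a relation of degree one with $a_0\ne0$ and $c_0=0$, while $y(t+2)=y(t)$ holds. Thus $\delta_1^0=2$.

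Theorem 2 gives $q^*=1$ and $q^\circ=2$. The record starts at rest, so it certifies all four properties. Nevertheless, the slow pole is completely undetermined: (2) reproduces the record for every $A_1\in\mathbb R$, with $B_1=C_1=M_1=1$, $M_0=0$ and $x_1(0)=0$.

## 7. Conclusion

For regular descriptor systems with known $(q,r,s)$, a noise-free record certifies controllability or observability exactly when it excludes certain smaller models. For rational records that include the anticipated inputs, this can be decided i) in deterministic polynomial time up to index two, and ii) in randomized polynomial time at index three. From index four on, the problems are coNP-hard. We leave open whether randomization can be removed at index three, and whether the algorithms extend to records whose last $s-1$ inputs are unknown.

## Appendix: Proof of Theorem 5

**Step 1: a planted matching.** Write the elements of the given instance as $\alpha_i,\beta_i,\gamma_i$, with $i$ cyclic. Add elements $\alpha_i',\beta_i',\gamma_i'$ and the triples
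$$F_i=(\alpha_i',\beta_i',\gamma_i'),\qquad G_i=(\alpha_i,\beta_i',\gamma_{i+1}'),\qquad G_i'=(\alpha_i',\beta_i,\gamma_i).$$
The triples $G_i$ and $G_i'$ together form a perfect matching.

In any perfect matching, the elements $\beta_i'$ and $\gamma_i'$ show that $G_i$ is used if and only if $F_i$ is not, and that this happens if and only if $G_{i-1}$ is used. A perfect matching that avoids $G_0$ therefore consists of all the $F_i$ and a perfect matching of the original instance. Conversely, any such union avoids $G_0$.

Let the enlarged instance have $k$ elements in each set. Number its triples $1,\dots,\ell$, with $G_0$ last. Let $\Theta_1,\Theta_2,\Theta_3\in\{0,1\}^{\ell\times k}$ be the incidence matrices between the triples and the three sets. A set $S$ of $k$ triples is a perfect matching exactly when the rows $S$ of each $\Theta_b$ form a nonsingular matrix.

**Step 2: the record.** Put
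$$W=k\ell+2,\qquad q=k(6W+\ell)+1,\qquad r=s(\ell+2k),\qquad p=\ell+3k,$$
and, with identity blocks of size $\ell$,
$$\mathsf A=\begin{bmatrix}I&0&0&0\\I&\Theta_1&0&0\\0&0&\Theta_2&0\\0&0&0&\Theta_3\end{bmatrix},\qquad
\mathsf C(\zeta)=\begin{bmatrix}I&0&0\\0&-\zeta I&-\zeta^2I\\0&I&0\\0&0&I\end{bmatrix}.$$
The matrix $[\mathsf A\ \ \mathsf C(0)]$ has full row rank. Index its rows by $(b,i)$, with $0\le b\le3$ and $1\le i\le\ell$, and set
$$d_{0i}=0,\qquad d_{1i}=W+i,\qquad d_{2i}=2W+\ell-i,\qquad d_{3i}=3W+\mathbf 1_{\{i=\ell\}}.$$

The input is $u=(v,w)\in\mathbb R^{3\ell}\times\mathbb R^{4\ell}$. Let $\Delta=q+2s+3W$ and $T=(p+3\ell+1)\Delta$. For $1\le j\le p+3\ell$, let $(y,v)$ equal the $j$-th unit vector at time $j\Delta$, and let it vanish at all other times. Define $w$ by
$$\mathsf A_{bi}\,y(t+d_{bi})=\sigma^{d_{bi}+s-1}\mathsf C_{bi}(\sigma^{-1})v(t)+w_{bi}(t).\tag{7}$$
The record has polynomial size and entries in $\{0,\pm1\}$. All shifts in (7) lie in $[0,3W+s]$, so all signals vanish for $t<q+s$. Hence the record starts at rest. Equation (7) is a relation of degree $d_{bi}$, which we call generator $(b,i)$.

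**Step 3: matchings give models.** Given a perfect matching $S$, take all generators $(0,i)$ and the generators $(b,i)$ with $b\ge1$ and $i\in S$. They form a frame of degree $q-1+\mathbf 1_{\{\ell\in S\}}$.

Over $\mathsf R$, the rows of $\hat{\mathbf c}$ with $b=0,2,3$ are distinct unit vectors, and the rows with $b=1$ are combinations of them. The nonzero Smith entries are thus $\ell+2k$ ones, and the noncausal part is admissible. The planted matching gives $q^*\le q$, so $\Sigma(\mathcal D)\ne\emptyset$. A perfect matching that avoids triple $\ell$ gives $q^*<q$.

**Step 4: all relations of degree at most $q$.** Take a relation of degree $d\le q$, and let $\xi_{bi}(z)$ be its coefficient of $w_{bi}$. Subtract $\xi_{bi}(\sigma)$ times generator $(b,i)$ for every $(b,i)$. What remains is an equation in $(y,v)$ alone, with shifts at most
$$(q+s-1)+(3W+s)<\Delta.$$
It holds for $0\le t\le(p+3\ell)\Delta$. Evaluating it at $t=j\Delta-l$, for $0\le l<\Delta$, isolates each of its coefficients, so they all vanish. The relation is therefore the combination of the generators with coefficients $\xi_{bi}$.

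Let $d'=\max(\deg\xi_{bi}+d_{bi})$, taken over the nonzero $\xi_{bi}$. The coefficients of $y(t+d')$ and $v(t+d'+s-1)$ form a nontrivial combination of the rows of $[\mathsf A\ \ \mathsf C(0)]$. They cannot both vanish, so $d'\le d$. This is the predictable-degree argument of [10].

It follows that $\zeta^{d-d_{bi}}\xi_{bi}(1/\zeta)$ is a polynomial, and that it is zero when $d_{bi}>d$. For a frame of degree at most $q$, collect these polynomials in a $p\times4\ell$ matrix $\Xi(\zeta)$. Then
$$\mathbf a_0=\Xi(0)\mathsf A,\qquad\hat{\mathbf c}\equiv[\Xi\mathsf C\ \ 0]\pmod{\zeta^{s-1}}.\tag{8}$$

**Step 5: the shape of a frame of degree at most $q$.** The *class* of a row of $\Xi$ is the largest $b$ for which its $b$-th block is nonzero. A relation of class $b$ has degree at least $bW$.

For $b=1,2,3$, the leading vectors of relations of class less than $b$ lie in a space of dimension $\ell+(b-1)k$. At least $(4-b)k$ relations therefore have class at least $b$. If any of these three bounds were strict, the degree of the frame would be at least $(6k+1)W>q$. Hence the four classes contain exactly $\ell,k,k,k$ relations.

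After ordering the rows by class, $\Xi$ is block lower triangular. By (8), the square matrices
$$\Xi_{00}(0),\qquad\Xi_{bb}(0)\Theta_b\quad(b=1,2,3)\tag{9}$$
are nonsingular. In particular, each $\Xi_{bb}(0)$ has full row rank.

Partition a row $\eta=(\eta_0,\dots,\eta_3)$ by class, and write $\eta\Xi=(\theta_0,\dots,\theta_3)$. Over $\mathsf R$, the equation $\eta\hat{\mathbf c}=0$ reads
$$\theta_0=0,\qquad\theta_2=\zeta\theta_1,\qquad\theta_3=\zeta^2\theta_1.\tag{10}$$
Modulo $\zeta$, these equations force $\eta_3=0$ and then $\eta_2=0$. They leave $\eta_1$ free and determine $\eta_0$. Hence $\operatorname{rk}\mathbf c_0=p-k=\ell+2k$, and
$$\rho(M)\ge s(\ell+2k)=r.$$
This holds for every frame of degree at most $q$, so $q^\circ>q$.

**Step 6: admissibility couples the classes.** Suppose in addition that the noncausal part is admissible. Then $\rho(M)=r$, so the Smith form of $\hat{\mathbf c}$ has no nonzero entries other than its $\ell+2k$ ones. Every left kernel vector of $\mathbf c_0$ therefore lifts to a solution $\eta(\zeta)$ of (10) over $\mathsf R$. Since $s\ge4$, the lift solves (10) modulo $\zeta^3$.

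For these lifts, $\theta_1(0)=\eta_1(0)\Xi_{11}(0)$ ranges over the whole row space $\mathcal K$ of $\Xi_{11}(0)$. The equation
$$\eta_3\Xi_{33}\equiv\zeta^2\theta_1\pmod{\zeta^3}$$
shows that $\zeta^2$ divides $\eta_3$, and that $\theta_1(0)$ lies in the row space of $\Xi_{33}(0)$. The second equation of (10) then gives
$$\eta_2\Xi_{22}\equiv\zeta\theta_1\pmod{\zeta^2}.$$
Since $\eta_2(0)=0$, the vector $\theta_1(0)$ lies in the row space of $\Xi_{22}(0)$ as well. All three row spaces have dimension $k$, so they all equal $\mathcal K$.

**Step 7: a smaller model gives a matching.** Suppose that $q^*<q$, and take a frame of degree at most $q-1$ with admissible noncausal part. Call a $k$-set $S\subseteq\{1,\dots,\ell\}$ a *base* if $\mathcal K$ projects bijectively onto the coordinates in $S$.

For a base $S$ and $b\ge1$, the columns $S$ of $\Xi_{bb}(0)$ have a nonzero determinant. A nonzero term of this determinant shows that the relations of class $b$ have total degree at least $\sum_{i\in S}d_{bi}$. Use a base $S$ for $b=1,3$ and a base $S'$ for $b=2$. This gives
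$$q-1\ \ge\ q-1+\sum_{i\in S}i-\sum_{i\in S'}i+\mathbf 1_{\{\ell\in S\}}.$$
Thus no base contains $\ell$, and all bases have the same sum.

Fix a base $S$, and write $\mathcal K$ as the row space of a matrix whose columns $S$ form the identity. A nonzero entry outside these columns would give another base that differs from $S$ in exactly one element, and hence has a different sum. So $\mathcal K$ is the coordinate subspace on $S$. By (9), the rows $S$ of each $\Theta_b$ form a nonsingular matrix. Hence $S$ is a perfect matching that avoids triple $\ell$.

We have shown that $q^\circ>q$ always holds, and that $q^*<q$ exactly when the original instance has a perfect matching. The record starts at rest, so Theorem 1 and Corollary 1 give (a) and (b). $\square$
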